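# The Computational Price of Pure Privacy in Frequent Itemset Mining

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhaskar, Laxman, Smith and Thakurta showed that a nearly most frequent set of $\ell$ out of $m$ items can be found with pure differential privacy from $O(\ell\log m)$ records, for fixed $\epsilon$ and fixed accuracy. We prove that, under the randomized Exponential Time Hypothesis, no polynomial-time algorithm comes within a polylogarithmic factor of this bound. This holds even on data sets in which $\ell$ items occur in *every* record, where non-private mining is trivial. If planted clique is hard for slightly superpolynomial time, then even $\ell^{2-c}\,\mathrm{polylog}(m)$ records do not suffice, for any $c>0$.

On the same data sets, we show that $O(\ell\log m\cdot\min\{\ell,\log(m/\delta)\})$ records suffice in polynomial time with $(\epsilon,\delta)$-differential privacy. Under these assumptions, pure and approximate privacy are therefore separated by running time alone, and the exponent 2 is tight. The upper bound comes from a top-$k$ algorithm for arbitrary data. With high probability, its running time is within a polynomial factor of the size of a non-private search tree. When $\delta>0$, it takes an upper bound on that size as input.

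## 1. Frequent pattern mining

Frequent pattern mining (FPM) looks for combinations that recur in a data set, such as products bought together or diagnoses made together. We study its top-$k$ variant for itemsets.

**Notation.**

- $[m]$ is the set of items, with $m\ge2$. A record is a subset of $[m]$.
- $T$ is a data set of $n$ records.
- The *support* $s(I)$ of an itemset $I$ is the number of records containing it. Its *frequency* is $s(I)/n$.
- $U$ is the universe of itemsets of size $\ell$, and $q_k$ is the $k$-th highest frequency in $U$.
- The output consists of exactly $k$ distinct members of $U$, with estimates of their frequencies.

## 2. Need for efficient private mining

The algorithms of [BLST10] are $\epsilon$-differentially private and have error $O(k\log|U|/(\epsilon n))$. To avoid enumerating $U$, they use a non-private miner to list the itemsets whose frequency is at least $q_k-\gamma$, where $\gamma$ is the error bound. In most of their experiments this adds little time. In the worst case, however, lowering the threshold from $q_k$ to $q_k-\gamma$ makes the list exponentially longer.

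This raises a basic question. *If a data set is easy to mine, is it also easy to mine privately with this accuracy?*

**Example of the difficulty.** Call a data set *unanimous* if some $\ell$ items occur in all its records. A non-private miner finds such items in one pass. Suppose that there are also many decoy items, each absent from a few records.

- If the absences are spread out, any itemset with many decoys is infrequent. An accurate algorithm must mostly avoid the decoys.
- Suppose instead that the absences of some large group of decoys all fall within a few records. Replacing those records makes the group indistinguishable from the $\ell$ true items. Pure privacy then *forbids* the algorithm to single out the true items.

An accurate algorithm with pure privacy therefore reveals which case holds. Deciding this is a hard expansion problem.

## 3. This work

Fix $\epsilon\in(0,1]$. The table gives the number of records for finding an $\ell$-itemset of frequency at least $1/2$ in a unanimous data set, with probability $2/3$.

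| Privacy | Time | Sufficient | Not sufficient, even times $\mathrm{polylog}(m)$ |
|---|---|---|---|
| pure | unbounded | $O(\ell\log m)$ [BLST10] | |
| $(\epsilon,\delta)$ | polynomial | $O(\ell\log m\log(m/\delta))$ | $\ell^{1+b-c}$, when $\delta=e^{-\ell^b}$ |
| pure | polynomial | $O(\ell^2\log m)$ | $\ell^{2-c}$ |

Here $0<c<b\le1$ are arbitrary constants.

- **Hardness (Theorem 3).** The last column assumes that planted clique on $\nu$ vertices cannot be solved in time $\nu^{O(\sqrt{\log\log\nu})}$. A worst-case assumption, the randomized Exponential Time Hypothesis (ETH), already rules out $\ell\cdot\mathrm{polylog}(m)$ records for pure privacy. These results exclude algorithms that meet the stated bound for all $\ell$ and $m$.
- **An algorithm (Theorems 1 and 2).** The polynomial-time upper bounds are special cases of a top-$k$ algorithm for arbitrary data sets. With high probability it never enumerates the frequent itemsets at a threshold below $q_k$. Up to logarithmic factors, its error is $k\ell^2/(\epsilon n)$ with pure privacy and $\sqrt k\,\ell/(\epsilon n)$ with approximate privacy. The second bound includes the logarithm of a given upper bound on the size of the non-private search tree.

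## 4. Differential privacy

An algorithm $\mathcal A$ is *$(\epsilon,\delta)$-differentially private* [DMNS06, DR14] if, for all data sets $T,T'$ of the same size that differ in one record, and all events $\mathcal O$,
$$\Pr[\mathcal A(T)\in\mathcal O]\le e^\epsilon\Pr[\mathcal A(T')\in\mathcal O]+\delta .$$
Privacy is *pure* if $\delta=0$ and *approximate* otherwise. It is required on all data sets, and it concerns the output only, not the running time.

We use two standard facts [DR14].

- **Group privacy.** If $T$ and $T'$ differ in at most $h$ records, then $\Pr[\mathcal A(T)\in\mathcal O]\le e^{\epsilon h}(\Pr[\mathcal A(T')\in\mathcal O]+\delta/\epsilon)$.
- **Composition.** An adaptive sequence of $k$ algorithms, each $(\epsilon_1,\delta_1)$-private, is $(k\epsilon_1,k\delta_1)$-private. For every $\delta'\in(0,1)$, it is also $\big(\epsilon_1\sqrt{2k\ln(1/\delta')}+k\epsilon_1(e^{\epsilon_1}-1),\ k\delta_1+\delta'\big)$-private.

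## 5. Related work

**Private mining and selection.** Later itemset miners [LQSC12, ZNC12] improved the empirical accuracy of [BLST10]. The large margin mechanism [CHS14] gains accuracy when few patterns are nearly optimal. The algorithm of [DR19] reads only the top of the ranking, but it may return fewer than $k$ patterns. The lower bounds for top-$k$ selection in [BU17, SU17] are information-theoretic.

**Pure and approximate privacy.** Statistical separations between the two notions follow from packing arguments [HT10, De12]. An approximately private algorithm can be made pure efficiently when $\log(1/\delta)$ is roughly as large as its output length [LWMW25]. For our problem this costs a factor of about $\ell$. Theorem 3(b) shows that no efficient method avoids that cost.

**Computational lower bounds.** Hardness results for synthetic data [DNRRV09, UV11] apply to approximate privacy as well. Group privacy is used in [GH22] to derive computational gaps for estimators with very small failure probability, and in [KKM26] for private combinatorial optimization. Low-degree evidence for gaps in private Bayesian estimation appears in [CDMM26]. We know of no earlier reduction showing that a natural problem is hard for efficient pure algorithms at a sample size where it is easy for both inefficient pure algorithms and efficient approximate ones.

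**Borrowed techniques.** Our algorithm uses Lawler's partition of a search space [Law72]. Its seeds are a smoothed relative of free sets [BBR03]. Lemma 2 adapts the private set cover analysis of [GLMRT10], and the random stopping rule is in the spirit of [LT19].

The expansion problem in Section 8 is a gap version of minimum $k$-union [CDM17]. Its hardness under ETH comes from [Man17]. Its hardness under planted clique uses randomized graph products as in [MRS21], and we prove the version we need.

## 6. Utility and running time

Following [BLST10], an output is *$(\gamma,\eta)$-useful* if it meets three conditions.

- *(Soundness)* Each listed itemset has frequency at least $q_k-\gamma$.
- *(Completeness)* Each member of $U$ with frequency above $q_k+\gamma$ is listed.
- *(Precision)* Each reported frequency has error at most $\eta$.

We also need a measure of the non-private work. Call $P=\{i_1<\dots<i_j\}$, with $0\le j\le\ell$, *irredundant* if
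$$s(\emptyset)>s(\{i_1\})>s(\{i_1,i_2\})>\dots>s(P).$$
Let $N$ be the number of irredundant sets of frequency at least $q_k$. These sets form a search tree. Its size is at most the number of itemsets that Apriori would list if it were told $q_k$. For a unanimous data set and $k=1$, we have $N=1$.

Exact non-private mining takes time $N\cdot\mathrm{poly}(n,m,k)$. To see this, note that every member of $U$ has an irredundant subset with the same supporting records. Visit the tree in order of decreasing support. At each node, list $\ell$-subsets of the items common to its supporting records, and stop once $k$ distinct itemsets have appeared.

In upper bounds, we count arithmetic operations and draws from standard distributions at unit cost.

## 7. Seed sampling-based algorithm

A most frequent itemset consists of items that reduce its support substantially and items that barely affect it. Items of the first kind form a *seed*, which can be found in the search tree. Items of the second kind can be replaced by a noisy greedy choice.

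### 7.1 Details of the algorithm

The inputs include $\epsilon\in(0,1]$, $\delta\in[0,1/2]$ and a failure probability $\rho\in(0,1/2]$. If $\delta>0$, the algorithm also takes a public number $Q\ge1$, intended as a bound on $N$. Set
$$k^*=\min\{k,\,3\sqrt{k\ln(2/\delta)}\},\qquad \epsilon_0=\frac{\epsilon}{23k^*},\qquad \delta_0=\frac{\delta\epsilon_0}{8k},\qquad \rho_0=\frac{\rho}{5k},$$
$$\Lambda=\frac4{\rho_0},\qquad \beta=\frac{\rho_0}{5(n+1)\Lambda k\ell mQ},\qquad L=\min\Big\{\ell,\ 1+e\ln\frac1{\beta\delta_0}\Big\}.$$
When $\delta=0$, take $k^*=k$, $\beta=0$ and $L=\ell$. Finally, set
$$g=\Big\lceil\frac{\ln m}{\epsilon_0}\Big\rceil,\qquad \theta=\frac{\epsilon_0}L,\qquad \Delta=g+\ell\Big(2g+\frac{\ln(2m\ell)}{\theta}\Big).$$

**Cells.** The algorithm runs $k$ rounds and reports one new itemset in each. It keeps the unreported itemsets partitioned into nonempty *cells*
$$(F,E)=\{I\in U:\ F\subseteq I,\ I\cap E=\emptyset\},$$
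starting from the single cell $(\emptyset,\emptyset)$.

After reporting $I=F\cup\{j_1,\dots,j_u\}$ from $(F,E)$, it replaces that cell by the nonempty cells among
$$(F\cup\{j_1,\dots,j_{t-1}\},\ E\cup\{j_t\}),\qquad 1\le t\le u.$$
In each round there are at most $k\ell$ cells, and they depend only on earlier outputs.

**Seeds.** A *seed* $\sigma$ is a cell $(F,E)$ together with a set $P=\{i_1<\dots<i_j\}$ that is disjoint from $F\cup E$ and satisfies $|F|+j\le\ell$. For an integer level $\tau$, define
$$s_t=s(F\cup\{i_1,\dots,i_t\}),\qquad d_t=\max\{s_{t-1},\tau\}-\max\{s_t,\tau\}.$$
We call $d_t$ the *drop* of $i_t$. The *weight* of the seed is
$$w_\tau(\sigma)=\prod_{t=1}^j\exp\big(-\epsilon_0\max\{g-d_t,0\}\big).$$

**Completion.** To complete a seed, start from $J=F\cup P$. While $|J|<\ell$, add an item $i\notin J\cup E$, chosen with probability proportional to $\exp(\theta\,s(J\cup\{i\}))$. Each step is an exponential mechanism [MT07].

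**One round.**

1. Draw $\xi$ from the exponential distribution with mean 1.
2. Go through the levels $\tau=g\lceil n/g\rceil,\dots,2g,g,0$. At each level, independently create $\mathrm{Poisson}(\xi\Lambda w_\tau(\sigma))$ copies of every seed $\sigma$. Process the copies in uniformly random order.
3. For each copy, *quit* with probability $\beta$. Otherwise complete it to an itemset $I$, and *accept* $I$ with probability $\min\{1,e^{\epsilon_0(s(I)-\tau+\Delta)}\}$.
4. Stop at the first quit or acceptance, or when the levels run out. If nothing was accepted, let $I$ be the lexicographically first unreported itemset.
5. Report $I$ with frequency $(s(I)+\mathrm{Lap}(1/\epsilon_0))/n$.

Lemma 3 shows how to perform step 2 without listing all seeds.

### 7.2 Analysis (Privacy)

**Theorem 1.** *The algorithm is $(\epsilon,\delta)$-differentially private, whether or not $N\le Q$.*

A naive analysis would charge a record once for every item of every processed copy. We show that a whole round costs $O(\epsilon_0)$.

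Fix the cells and all parameters, including $n$. We first compare a data set $T$ with the data set $T+x$ that has one extra record $x$.

**Lemma 1.** *Adding $x$ changes each weight $w_\tau(\sigma)$ by a factor of at most $e^{\epsilon_0}$.*

*Proof.* The number $\max\{s_t,\tau\}$ increases by one exactly when $F\cup\{i_1,\dots,i_t\}\subseteq x$ and $s_t\ge\tau$. Otherwise it is unchanged. Each of the two conditions holds on an initial segment of the indices $t$. Hence at most one drop changes, and it changes by one. ∎

Consider a completion step that starts from some $J\subseteq x$. Let $p(J)$ be the probability, under $T$, that it picks an item outside $x$. Call a completion sequence *bad* if the sum of $p(J)$ over these steps exceeds $L$.

**Lemma 2.** *Fix a seed. The probabilities of a sequence that is not bad, under $T$ and under $T+x$, are within a factor $e^{\epsilon_0}$ of each other. Under either data set, the bad sequences have total probability at most $\beta\delta_0$.*

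*Proof.* A step with $J\not\subseteq x$ has the same distribution under both data sets. If $J\subseteq x$, write $p=p(J)$. Adding $x$ multiplies the probability of item $i$ by
$$\frac{e^{-\theta\mathbf 1[i\notin x]}}{1-p+pe^{-\theta}}.$$
By convexity, the denominator lies in $[e^{-\theta p},1]$. At most one step has both $J\subseteq x$ and $i\notin x$. So the ratio for the whole sequence lies between $e^{-\theta}$ and $e^{\theta\sum p(J)}$. This proves the first claim.

If $L=\ell$, no sequence is bad. Otherwise, let $J_t$ be the itemset after $t$ steps and let $X_t$ be the partial sum of the values $p(J)$. Under either data set, a step from $J\subseteq x$ picks an item outside $x$ with probability at least $e^{-\theta}p(J)\ge p(J)/e$. Thus
$$\mathbf 1[J_t\subseteq x]\,\exp(X_t/e)$$
is a nonnegative supermartingale with initial value at most 1.

On a bad sequence, just before the last step that contributes to the sum, we have $J_t\subseteq x$ and $X_t>L-1$. By the maximal inequality, this has probability at most $e^{-(L-1)/e}=\beta\delta_0$. ∎

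*Proof of Theorem 1.* An *ending* $\omega$ is a seed $\sigma$ together with either a quit or an accepted completion sequence. Define its *rate* at level $\tau$ by
$$\mu_\tau(\omega)=\Lambda w_\tau(\sigma)\cdot\Pr[\text{a copy of }\sigma\text{ at level }\tau\text{ produces }\omega].$$
Put $M_\tau=\sum_\omega\mu_\tau(\omega)$ and $S_\tau=\sum_{\tau'>\tau}M_{\tau'}$.

Imagine processing all copies without stopping. Given $\xi$, the numbers of occurrences of the endings are independent Poisson variables with means $\xi\mu_\tau(\omega)$. Since the order within a level is uniformly random,
$$\Pr[\text{stop at level }\tau\text{ with }\omega]
=\mathbb E\big[e^{-\xi S_\tau}(1-e^{-\xi M_\tau})\big]\frac{\mu_\tau(\omega)}{M_\tau}
=\frac{\mu_\tau(\omega)}{(1+S_\tau)(1+S_\tau+M_\tau)}.\tag{1}$$
The levels run out with probability $1/(1+\sum_\tau M_\tau)$.

Call an ending bad if its completion sequence is bad. Adding $x$ changes each acceptance probability by a factor of at most $e^{\epsilon_0}$. By Lemmas 1 and 2, the rate of every ending that is not bad therefore changes by a factor of at most $e^{3\epsilon_0}$.

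Under either data set, Lemma 2 bounds the total rate of bad endings at level $\tau$ by $\delta_0$ times the rate of quits. This is at most $\delta_0M_\tau$, which has two consequences.

- By (1), the round stops with a bad ending with probability at most $\delta_0$.
- Each $M_\tau$ changes by a factor of at most $e^{3\epsilon_0}/(1-\delta_0)\le e^{4\epsilon_0}$.

By (1), the probability of every outcome other than a bad ending changes by a factor of at most $e^{11\epsilon_0}$. So the choice of $I$ satisfies the privacy inequality between $T$ and $T+x$, in both directions, with parameters $(11\epsilon_0,\delta_0)$.

Replacing a record is a removal followed by an addition. Since $\epsilon_0\le1/23$, this gives parameters $(22\epsilon_0,4\delta_0)$. With the Laplace noise of step 5, a round is $(23\epsilon_0,4\delta_0)$-private.

If $k^*=k$, the first composition bound finishes the proof. Otherwise use the second with $\delta'=\delta/2$. Its first parameter is at most $\sqrt2\,\epsilon/3+2\epsilon^2/9\le\epsilon$, and its second is $4k\delta_0+\delta/2\le\delta$. ∎

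### 7.3 Analysis (Performance)

**Theorem 2 (Utility and time).** *Let $T$ be any data set. If $\delta>0$, assume that $N\le Q$. With probability at least $1-\rho$, the algorithm halts in time $N\cdot\mathrm{poly}(n,m,k,1/\rho)$ and its output is $(\gamma,\eta)$-useful, where*
$$\gamma=O\Big(\frac{k^*\,(\ell L\log m+\log(1/\rho))}{\epsilon n}\Big),\qquad \eta=O\Big(\frac{k^*\log(k/\rho)}{\epsilon n}\Big).$$
*Here $L\le\ell$ always, and $L=O\big(\log\frac{nmkQ}{\epsilon\delta\rho}\big)$ when $\delta>0$.*

Fix a round. Let $I^*$ be an unreported itemset of maximum support $s^*$, so that $s^*\ge nq_k$. Let $\tau^*$ be the least multiple of $g$ that is at least $s^*$.

**Lemma 3.** *At each level $\tau\ge\tau^*$, the seeds have total weight at most $5k\ell mN$. Their copies can be generated in expected time $\Lambda N\cdot\mathrm{poly}(n,m,k)$.*

*Proof.* Define the *core* of a seed to be the set of items of $P$ with positive drop. Suppose the core is nonempty, and let $i_u$ be its largest item. Then $s_{u-1}>\tau$.

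Each earlier core item is missing from some record that contains all the preceding items of $P$. Hence the core without $i_u$ is irredundant, and its support is at least $s_{u-1}>\tau$.

Every core therefore belongs to the list $\mathcal L_\tau$ consisting of $\emptyset$ and all sets obtained by appending a larger item to an irredundant set of support above $\tau$. This list has at most $mN+1$ members, and depth-first search produces it.

An item outside the core contributes a factor $e^{-\epsilon_0g}\le1/m$ to the weight. So the total weight is at most
$$k\ell\,(mN+1)(1+1/m)^m\le5k\ell mN.$$

To generate the copies, consider each cell and each $R\in\mathcal L_\tau$. Draw $\mathrm{Poisson}(\xi\Lambda(1+1/m)^m)$ random sets $Z$, each containing every item independently with probability $1/(m+1)$. A given $Z$ is then proposed at rate $\xi\Lambda m^{-|Z|}$.

Discard a proposal unless $Z\cap R=\emptyset$ and $P=R\cup Z$ defines a seed $\sigma$ of this cell with core $R$. In that case, keep it with probability $w_\tau(\sigma)m^{|Z|}\le1$. By Poisson thinning, this gives exactly the distribution in step 2. The expected number of proposals is at most $5\Lambda k\ell mN$. ∎

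**Lemma 4.** *At level $\tau^*$, some seed has weight 1 and its completion is accepted with probability at least $1/2$.*

*Proof.* Let $(F,E)$ be the cell of $I^*$. Scan $I^*\setminus F$ in increasing order, and put an item into $P$ exactly when its drop would be at least $g$. The resulting seed has weight 1.

Suppose that item $i$ was skipped when the current set was $J\subseteq I^*$. Its drop was below $g$, and $s(J\cup\{i\})\ge s^*>\tau^*-g$. Hence fewer than $2g$ records contain $J$ but not $i$. The same is true of every superset of $J$.

Until the completion has $\ell$ items, some skipped item is still available, and adding it loses fewer than $2g$ records. The probability that a step loses more than $2g+\ln(2m\ell)/\theta$ records is thus at most $m/(2m\ell)$.

With probability at least $1/2$, no step does so. The final support is then at least $s^*-(\Delta-g)>\tau^*-\Delta$, and the itemset is accepted with certainty. ∎

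*Proof of Theorem 2.* Put
$$\Delta'=\frac1{\epsilon_0}\ln\frac{2\Lambda k\ell(m+1)^\ell}{\rho_0}.$$
In any round, each of the following five events has probability at most $\rho_0$.

1. *No ending occurs at a level $\tau\ge\tau^*$.* Lemma 4 and $\beta\le1/2$ give $M_{\tau^*}\ge\Lambda/4$. So the probability is at most $1/(1+\Lambda/4)\le\rho_0$.

2. *The round quits at such a level.* There are at most $n+1$ levels. By (1) and Lemma 3, the probability is at most $(n+1)\Lambda\beta\cdot5k\ell mN\le\rho_0$.

3. *At such a level, it accepts an itemset of support below $s^*-\Delta-\Delta'$.* There are at most $k\ell(m+1)^\ell$ seeds, each of weight at most 1. At level $\tau^*+jg$, such an itemset is accepted with probability at most $e^{-\epsilon_0\Delta'}m^{-j}$. Apply (1) and sum over $j\ge0$.

4. *The work at these levels exceeds its expected bound from Lemma 3 by a factor $1/\rho_0$.* This is Markov's inequality, since each copy is processed in polynomial time.

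5. *The Laplace noise exceeds $\ln(1/\rho_0)/\epsilon_0$ in absolute value.*

With probability at least $1-5k\rho_0=1-\rho$, none of these occurs in any round. The time and precision bounds follow.

Each reported itemset then has frequency within $\gamma=(\Delta+\Delta')/n$ of the best unreported one, which gives soundness. Suppose an itemset of frequency above $q_k+\gamma$ were never reported. Then all $k$ reported itemsets would have frequency above $q_k$, which is impossible. This gives completeness. The stated bound on $\gamma$ follows from the definitions and $\log k\le\ell\log m$. ∎

Taking $k=Q=1$ and $\rho=1/3$ gives the polynomial-time upper bounds in Section 3.

**Take away.** With approximate privacy, a data set with a polynomial-size search tree can be mined in polynomial time with error nearly linear in $\ell$. With pure privacy, the algorithm loses another factor of $\ell$.

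## 8. Analysis (Hardness)

Say that an algorithm *efficiently solves the unanimous case with $n_0(\ell,m)$ records* if there is a polynomial $p$ with the following property. For all $\ell\le m$ and every unanimous data set with $n\ge n_0(\ell,m)$ records, with probability at least $2/3$, the algorithm halts within $p(n,m)$ steps and outputs an $\ell$-itemset of frequency at least $1/2$. Neither speed nor accuracy is required on other data sets.

We use two assumptions.

- **Randomized ETH.** No bounded-error randomized algorithm decides 3-SAT in time subexponential in the number of variables.
- **Planted clique.** For some $\alpha\in(0,1/2)$, no randomized algorithm running in time $\nu^{O(\sqrt{\log\log\nu})}$ distinguishes $G(\nu,1/2)$ from the same graph with a clique planted on $\lceil\nu^\alpha\rceil$ random vertices, with success probability at least $2/3$ in both cases.

The second assumption is stronger than hardness for polynomial time. It is weaker than the hypothesis of [MRS21], which excludes time $\nu^{o(\log\nu)}$.

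**Theorem 3.** *Fix $\epsilon\in(0,1]$ and $B\ge1$.*

*(a) Under randomized ETH, no $(\epsilon,0)$-differentially private algorithm efficiently solves the unanimous case with $\ell(\ln m)^B$ records.*

*(b) Fix $0<c<b\le1$. Under the planted clique assumption, no $(\epsilon,e^{-\ell^b})$-differentially private algorithm efficiently solves it with $\ell^{1+b-c}(\ln m)^B$ records. In particular, no pure algorithm does so with $\ell^{2-c}(\ln m)^B$ records.*

### 8.1 A private miner tests expansion

Let $(V,\mathcal E)$ be a hypergraph, and let $\kappa\ge1$ and $1\le K\le|V|$. Call the hypergraph

- *expanding* if every $\lceil\ell/2\rceil$ distinct edges together cover at least $K$ vertices;
- *clustered* if some set of $\kappa$ vertices contains at least $30\ell$ edges.

**Lemma 5.** *Let $\mathcal A$ be $(\epsilon,\delta)$-differentially private, with $\epsilon\le1$, and let it efficiently solve the unanimous case with $n_0$ records. Put $m=\ell+|\mathcal E|$ and $H=\min\{\ell,\ln(1/\delta)\}$. Suppose that $H\ge2\ln(8/\epsilon)$ and that the integer $n$ satisfies*
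$$\max\{n_0(\ell,m),\ 10\ell\ln m\}\ \le\ n\ \le\ \frac{HK}{600\,\epsilon\kappa}.\tag{2}$$
*Then a randomized test running in time $\mathrm{poly}(n,m,|V|)$ accepts expanding hypergraphs with probability at least $0.65$ and clustered ones with probability at most $0.26$.*

*Proof.* The items are the edges in $\mathcal E$ and a set $A$ of $\ell$ new items. Let $z=\lceil2|V|/K\rceil\le3|V|/K$.

Generate $n$ records independently. For each record, draw $z$ independent uniform vertices. The record contains $A$ and every edge that avoids all the drawn vertices. The resulting data set $T$ is unanimous.

Choose a uniformly random bijection $\pi$ from the items to $[m]$, and run $\mathcal A$ on $\pi(T)$ for $p(n,m)$ steps. Accept if it outputs an $\ell$-itemset with at least $\ell/2$ items in $\pi(A)$.

*Expanding case.* A record contains any given $\lceil\ell/2\rceil$ edges with probability at most $(1-K/|V|)^z\le e^{-2}$. So at least half of the records contain them with probability at most
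$$2^ne^{-n}\le e^{-0.3n}\le m^{-3\ell}.$$
There are at most $m^\ell$ such sets of edges, and $m\ge\ell\ge H>4$. Thus, with probability at least $0.99$, every itemset of frequency at least $1/2$ contains fewer than $\ell/2$ edges. The test accepts with probability at least $0.99\cdot2/3$.

*Clustered case.* Let $W$ be a set of $\kappa$ vertices containing $30\ell$ edges. Let $h$ be the number of records for which a vertex of $W$ was drawn. Then
$$\mathbb E h\le \frac{3n\kappa}K\le \frac H{200\epsilon}.$$
So $\epsilon h\le H/2$ with probability at least $0.99$. Fix any outcome of the draws for which this holds.

For the analysis only, let $T_0$ be obtained by replacing each of these $h$ records with the record containing all items. Let $Y$ be the set of items that occur in every record of $T_0$. It contains $A$ and all edges inside $W$, so $|Y|\ge31\ell$.

Permuting the items of $Y$ leaves $T_0$ unchanged. Hence, given $\pi(T_0)$, the set $\pi(A)$ is a uniformly random $\ell$-subset of $\pi(Y)$. The output of $\mathcal A$ on $\pi(T_0)$ is therefore an $\ell$-itemset with at least $\ell/2$ items in $\pi(A)$ with probability at most
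$$2^\ell\,31^{-\ell/2}\le e^{-\ell}.$$

Apply group privacy to $\pi(T)$ and $\pi(T_0)$ for each $\pi$, and average over $\pi$. On $\pi(T)$, the same event has probability at most
$$e^{H/2}\big(e^{-\ell}+\delta/\epsilon\big)\le e^{-H/2}(1+1/\epsilon)\le1/4 .$$
The time limit can only lower the probability of acceptance. Adding $0.01$ for the draws completes the proof. ∎

A constant number of repetitions reduces the error of the test to $0.01$ in both cases.

### 8.2 Hardness under ETH

The *density* of a set of $t$ vertices in a graph is the number of edges inside it divided by $\binom t2$. We use the following result.

**Theorem [Man17].** *There is a constant $c_0>0$ for which the following holds under ETH. Given a graph on $\nu$ vertices and an integer $\kappa\le\nu$, no polynomial-time algorithm distinguishes the case that the graph has a $\kappa$-clique from the case that every set of $\kappa$ vertices has density at most $\zeta=\nu^{-1/(\log\log\nu)^{c_0}}$.*

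Its proof is a reduction from 3-SAT, so randomized ETH also excludes randomized algorithms.

*Proof of Theorem 3(a).* Suppose that such an algorithm exists, and take an instance of this problem with $\nu$ large. If $\binom\kappa2<1/\zeta$, then in the second case the graph has no edges, and the problem is trivial. So we may assume that $\kappa$ is large as well.

View the graph as a hypergraph, and set
$$\ell=\Big\lfloor\frac1{30}\binom\kappa2\Big\rfloor\ge\frac{\kappa^2}{100},\qquad K=\frac{\kappa}{10\sqrt\zeta}>\kappa .$$
A graph with a $\kappa$-clique is clustered.

In the second case, suppose that $\lceil\ell/2\rceil$ edges cover $t$ vertices. Extend these to a set of $t'=\max\{t,\kappa\}$ vertices. Its density is at least $\ell/t'^2$, and by averaging, so is the density of one of its $\kappa$-subsets. Hence $t'\ge\sqrt{\ell/\zeta}\ge K>\kappa$, which gives $t\ge K$. The graph is therefore expanding.

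Add isolated vertices if necessary so that $|V|\ge K$. This preserves both properties. We have $H=\ell$ and $m\le\nu^2$.

The upper limit in (2) is $\ell/(6000\epsilon\sqrt\zeta)$. Since $1/\zeta$ grows faster than every power of $\log\nu$, the choice $n=\lceil10\ell(\ln m)^B\rceil$ satisfies (2). Lemma 5 now distinguishes the two cases in time polynomial in $\nu$, a contradiction. ∎

### 8.3 Hardness under planted clique

*Proof of Theorem 3(b).* Suppose that such an algorithm exists. Let $G$ be the input graph on $\nu$ vertices, with $\nu$ large. Set
$$r=\lceil2/c\rceil,\qquad C=\lceil\log_2\nu\rceil,\qquad \ell=\big\lceil C^{\,2(2B+r)/c}\big\rceil,$$
$$\kappa=r\big\lceil(30\ell)^{1/r}\big\rceil,\qquad K=\frac{\ell}{2C^{r-1}},\qquad \lambda=\frac\alpha4 .$$
Let $a$ be the least positive integer with
$$\lambda^2a^2/4\ge a+\log_2(2\ell).\tag{3}$$
Then $a=O(\sqrt{\log\log\nu})$ and $\lambda a\ge2$.

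**Construction.** Let $V$ be a set of $\lceil\nu^{(1-\alpha/2)a}\rceil$ indices. For each $u\in V$, draw $a$ independent uniform vertices of $G$, and let $X_u$ be the set drawn. Form a graph $G'$ on $V$ by joining distinct $u,u'$ whenever $X_u\cup X_{u'}$ is a clique of $G$. Let $\mathcal E$ be the family of $r$-cliques of $G'$.

**The planted case is clustered.** Each $X_u$ lies inside the planted clique with probability at least $\nu^{-(1-\alpha)a}$. The number of such indices is binomial with mean at least $\nu^{\alpha a/2}$, so it is at least $\kappa$ with probability $1-o(1)$. These indices are pairwise adjacent in $G'$. Any $\kappa$ of them contain $\binom\kappa r\ge(\kappa/r)^r\ge30\ell$ members of $\mathcal E$.

**The random case is expanding.** We first show that, with probability $1-o(1)$,
$$\Big|\bigcup_{u\in S}X_u\Big|>\lambda a|S|\qquad\text{for all }S\subseteq V\text{ with }1\le|S|\le\ell.\tag{4}$$
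If (4) fails for a set of size $t$, then at least $(1-\lambda)at$ of its $at$ draws repeat an earlier draw. For a fixed set, this has probability at most $2^{at}(a\ell/\nu)^{(1-\lambda)at}$. Since $|V|\le(2\nu^{1-2\lambda})^a$, the total failure probability is at most
$$\sum_{t\ge1}\big(4a\ell\,\nu^{-\lambda}\big)^{at}=o(1).$$

Fix sets $X_u$ satisfying (4). They are independent of $G\sim G(\nu,1/2)$. Suppose that some $t\le\ell$ indices induce a subgraph of $G'$ with minimum degree at least $C$. Record these indices together with $C$ neighbors of each among them. Since $|V|\le\nu^a\le2^{aC}$, the number of possible configurations is at most
$$|V|^t\ell^{Ct}\le(2^a\ell)^{Ct}.$$

By (4), the sets $X_u$ in a configuration cover more than $\lambda at$ vertices of $G$. Take such a vertex $y\in X_u$. The sets of the $C$ recorded neighbors of $u$ cover more than $\lambda aC$ vertices, and $y$ must be adjacent to all of them other than itself. This forces at least $\lambda aC/2$ edges at $y$.

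The configuration therefore requires a specified set of at least $\lambda^2a^2Ct/4$ edges of $G$. By (3), the probability that any configuration occurs is at most
$$\sum_{t\ge1}\big(2^a\ell\cdot2^{-\lambda^2a^2/4}\big)^{Ct}\le\sum_{t\ge1}2^{-Ct}=o(1).$$

So, with probability $1-o(1)$, every nonempty subgraph of $G'$ on at most $\ell$ vertices has a vertex of degree below $C$. Removing such vertices one at a time shows that any $t\le\ell$ vertices contain at most $tC^{r-1}$ cliques of size $r$. For $t<K$, this is less than $\ell/2$. Hence $(V,\mathcal E)$ is expanding.

**Applying the test.** For large $\nu$, we have $\ln m\le\ln(\ell+|V|^r)\le C^2$ and $1\le K\le|V|$. Take
$$n=\lceil10\,\ell^{1+b-c}C^{2B}\rceil .$$
This meets the lower limit in (2), because $b>c$ and $B\ge1$.

We also have $H=\ell^b$, $\kappa=O(\ell^{c/2})$ and $\ell^{c/2}\ge C^{2B+r}$. The upper limit in (2) is therefore
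$$\Omega\Big(\frac{\ell^{1+b-c/2}}{C^{r-1}}\Big)=\Omega\big(\ell^{1+b-c}C^{2B+1}\big),$$
which exceeds $n$ for large $\nu$.

The construction and the repeated test of Lemma 5 take time $\nu^{O(a)}=\nu^{O(\sqrt{\log\log\nu})}$. They identify the distribution of $G$ with probability at least $0.99-o(1)$, contradicting the assumption. ∎

**Take away.** The hard data sets contain an optimal itemset in plain view. The difficulty lies in checking that pure privacy permits its release.

## 9. Conclusion

- Under randomized ETH, the accuracy of [BLST10] cannot be achieved with pure privacy in polynomial time, even on data sets that are trivial to mine.
- Under the planted clique assumption, the best exponent of $\ell$ for efficient algorithms on these data sets is $2$ for pure privacy. It is $1+b$ when $\delta=e^{-\ell^b}$ and $0<b\le1$.
- With approximate privacy, error nearly linear in $\ell$ is achievable in polynomial time whenever the non-private search tree has a known polynomial bound on its size.

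**Open problems.** Does the quadratic lower bound follow from a worst-case assumption? For larger $k$, can the factor $k\ell^2$ in the pure bound of Theorem 2 be reduced to $k\ell+\ell^2$?
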